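# Fixation probabilities for the Wright–Fisher process in games with two strategies: crossings, inflections and large population winners

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Moran process with two strategies, Souza, Ferreira and Neves showed that the fixation probability, as a function of the initial state, crosses the neutral line at most once and has at most one inflection point. Their proofs use a recursion that has no counterpart for the Wright–Fisher process. We prove that the first property nevertheless holds for the Wright–Fisher process, for every population size $N$ and every $2\times2$ game with positive pay-offs. More generally, it holds when the relative fitness is strictly monotonic and the expected frequency in the next generation increases with the present one. The second property fails: there are games, with pay-offs depending on $N$, whose graphs have at least $(2-o(1))\log_2\log N$ inflection points. Finally, for almost every fixed game only five evolutionary scenarios are possible when $N$ is large, and there is a coexistence game in which the two processes fixate opposite strategies with probability tending to 1.

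## 1 Introduction

The Moran and Wright–Fisher processes are the two basic stochastic models for a population of fixed size $N$ [6]. In the first, one individual is replaced at each step. In the second, the whole population is replaced by a binomial sample. Suppose there are two types, A and B, and no mutations. Then one type eventually disappears, and the central quantity is the probability $\pi_i$ that A fixates when it starts with $i$ individuals. Without selection, $\pi_i=i/N$.

When fitnesses come from a $2\times2$ game, the Moran process is well understood. Taylor et al. [15] compared the single-mutant probabilities $\rho_A=\pi_1$ and $\rho_B=1-\pi_{N-1}$ with $1/N$, and found eight evolutionary scenarios. Souza, Ferreira and Neves [14] showed that the scenario determines the shape of the whole graph of $\pi_i$. It crosses the neutral line at most once, and it has at most one inflection point. Making rigorous an approach of Antal and Scheuring [1], they also proved that generically five scenarios remain for large $N$. In coexistence games, the sign of an explicit integral then decides which strategy fixates.

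All of this depends on a first order recursion for $\pi_i-\pi_{i-1}$, which gives an exact formula. As pointed out in [14], there is no such formula for the Wright–Fisher process, and much less is known about it.

Imhof and Nowak [8] used total positivity to compare $\rho_A$ and $\rho_B$ with $1/N$. This is the closest earlier work, and it concerns the two ends of the graph. Chalub and Souza [3] proved that $\pi_i$ increases with $i$ for $2\times 2$ games, and that arbitrary frequency dependence can produce any increasing graph. Moran [13] and Chumley et al. [4] gave exponential bounds when one type is favored at all frequencies. Continuous approximations for large $N$ are studied in [2]. As far as we know, none of these results describes the crossings of the graph at a given $N$ and a given intensity of selection.

We ask here which conclusions of [14] hold for both processes. Our main result, Theorems 1 and 2, is that the crossing property does. It holds for every $N$, every positive pay-off matrix and every intensity of selection. The same theorems cover diploid selection with arbitrary dominance and the haploid Levene model.

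The reason is different in the two processes. For the Moran process it is enough that the direction of selection changes only once. For the Wright–Fisher process this is compatible with $N-2$ crossings (Proposition 1), so the magnitude of selection has to enter the proof.

The other conclusions change. Theorem 3 shows that there is no bound on the number of inflection points valid for all $N$ and all $2\times2$ games. For large $N$ there are again five generic scenarios (Corollary 2), but Theorem 5 shows that the winner of a coexistence game need not be the one selected by the Moran process.

Section 2 defines the process. Crossings are treated in Section 3, inflection points in Section 4 and large populations in Section 5. Section 6 lists what remains open, and the longer estimates are in Appendix A.

Throughout, $N\ge3$, $x_i=i/N$, and $[t]$ is the integer nearest to $t$. Zeros are ignored when the sign changes of a sequence are counted. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$.

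## 2 Background on the Wright–Fisher process and notation

Let $r_i>0$, $1\le i\le N-1$, be the fitness of A relative to B when there are $i$ individuals of type A. Put
$$
F_i=\frac{i\,r_i}{i\,r_i+N-i},\qquad F_0=0,\quad F_N=1 .
$$
The Wright–Fisher process is the Markov chain $X_0,X_1,\dots$ on $\{0,\dots,N\}$ with transition probabilities
$$
P(i,k)=\binom Nk F_i^k(1-F_i)^{N-k}.
$$
For a sequence $h=(h_0,\dots,h_N)$, let
$$
\mathcal Bh(y)=\sum_{k=0}^N h_k\binom Nk y^k(1-y)^{N-k}
$$
be its Bernstein polynomial, so that $(Ph)_i=\mathcal Bh(F_i)$. The fixation probabilities are the unique solution of
$$
\pi_i=\mathcal B\pi(F_i),\qquad \pi_0=0,\quad\pi_N=1. \tag{1}
$$
They depend continuously on the $r_i$. Writing $x$ for the sequence $(x_i)$, we also have
$$
\pi=\lim_{n\to\infty}P^nx=x+\sum_{n\ge0}P^n(F-x). \tag{2}
$$

For a game with pay-off matrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}$, all entries positive, we take as in [8, 14]
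$$
r_i=\frac{a(i-1)+b(N-i)}{c\,i+d(N-i-1)}. \tag{3}
$$
An intensity of selection $w\in[0,1]$ replaces each pay-off $p$ by $1-w+wp$. This is again a positive matrix, so we do not display $w$.

**Lemma 1.** *For a game, $r_i$ is constant or strictly monotonic, and $F_i$ is strictly increasing.*

**Proof.** Expression (3) is a ratio of affine functions that are positive on $[1,N-1]$, which gives the first claim. The second, noted in [3], follows from
$$
\frac{F_i}{1-F_i}=\frac{b+a(i-1)/(N-i)}{c+d(N-i-1)/i}.\qquad\blacksquare
$$

The operator $\mathcal B$ reproduces affine functions and preserves monotonicity. By (2), $\pi_i$ is therefore non-decreasing whenever $F_i$ is increasing. We also need the simplest case of Descartes' rule of signs.

**Lemma 2.** *If $h$ has no positive entry after a negative one, there are no $0<y<y'<1$ with $\mathcal Bh(y)<0<\mathcal Bh(y')$.*

**Proof.** Choose $k$ with $h_j\ge0$ for $j\le k$ and $h_j\le0$ for $j>k$. Every term of $\mathcal Bh(y)/(y^k(1-y)^{N-k})$ is then non-increasing in $y$. $\blacksquare$

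We denote evolutionary scenarios by four arrows, as in [14, 15]. The upper arrows point towards A when $r_1>1$ and when $r_{N-1}>1$, respectively. The lower arrows point towards A when $\rho_A>1/N$ and when $\rho_B<1/N$, respectively. An arrow points towards B when the opposite strict inequality holds.

## 3 Graph shapes: crossings

### 3.1 Increasing relative fitness

For a sequence with $h_0=0$, $h_N=1$ and all other entries in $(0,1)$, define
$$
\sigma_i(h)=\frac{h_i/i}{(1-h_i)/(N-i)},\qquad 1\le i\le N-1.
$$
The number $\sigma_i(\pi)$ compares the chances that a given A individual and a given B individual become the ancestor of the whole population. It exceeds 1 exactly when $\pi_i>x_i$.

**Theorem 1.** *If $r_i$ is strictly increasing, so is $\sigma_i(\pi)$. In particular, if $1\le i<j\le N-1$ and $\pi_i\ge x_i$, then $\pi_j>x_j$.*

Monotonicity of this odds ratio is the property used by Moore and Shannon [12] to show that reliability curves are S-shaped. We show that binomial sampling preserves it.

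**Proof.** Suppose that $\sigma_i=\sigma_i(h)$ is non-decreasing, and set $\sigma_0=\sigma_1$, $\sigma_N=\sigma_{N-1}$. With $u=y/(1-y)$,
$$
S_h(y):=\frac{\mathcal Bh(y)}{u\,(1-\mathcal Bh(y))}
=\frac{\sum_{k=0}^{N-1}\binom N{k+1}h_{k+1}u^k}{\sum_{k=0}^{N-1}\binom Nk(1-h_k)u^k}.
$$
The ratio of the coefficients of $u^k$ is $Q_k(\sigma_k,\sigma_{k+1})$, where
$$
Q_k(s,t)=\frac{N-k+ks}{k+1+(N-k-1)/t}.
$$
This function is non-decreasing in $s$ and in $t$. Also $Q_k(s,s)=sA_k/A_{k+1}$ with $A_k=N+k(s-1)>0$, and $A_kA_{k+2}\le A_{k+1}^2$. Hence, for $k\le N-2$,
$$
Q_k(\sigma_k,\sigma_{k+1})\le Q_k(\sigma_{k+1},\sigma_{k+1})\le Q_{k+1}(\sigma_{k+1},\sigma_{k+1})\le Q_{k+1}(\sigma_{k+1},\sigma_{k+2}).
$$
A quotient of polynomials with positive coefficients is non-decreasing on $(0,\infty)$ if the ratios of the coefficients are non-decreasing. So $S_h$ is non-decreasing.

Now $\sigma_i(Ph)=r_iS_h(F_i)$, and $F_i$ increases because $r_i$ does. Thus $\sigma_i(Ph)$ is strictly increasing. Starting from $h=x$ and using (2), we find that $\sigma_i(\pi)$ is non-decreasing. The identity $\pi=P\pi$ then gives strictness. $\blacksquare$

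### 3.2 Decreasing relative fitness

The inequalities above cannot be reversed. For constant $r_i\ne1$ the same proof shows that $\sigma_i(\pi)$ is strictly increasing, since $A_kA_{k+2}<A_{k+1}^2$ when $s\neq1$. By continuity it is still increasing when $r_i$ decreases slightly. We therefore compare the graph with a different family of curves.

Call an affine function $\ell$ *steep* if $\ell(0)\le0$ and $\ell(1)\ge1$, and *strictly steep* if both inequalities are strict. The neutral line is steep.

**Theorem 2.** *Suppose that $r_i$ is strictly decreasing and $F_i$ is strictly increasing. Let $\ell$ be steep. If $1\le i<j\le N-1$ and $\pi_i\le\ell(x_i)$, then $\pi_j<\ell(x_j)$.*

The proof uses two estimates with complementary hypotheses, one for strong and one for weak selection. Both are proved in A.1.

**Lemma 3.** *Let $2\le n\le N-1$, and let $s>0$ satisfy $s+ns^2>1$. Suppose $r_i\ge1+s$ for all $i<n$. Then, starting from $n-1$, the process hits $0$ before $\{n,\dots,N\}$ with probability less than $1/n$.*

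**Lemma 4.** *Let $2\le n<J\le N-1$, and let $r_n=1+s$ with $s\ge0$ and $s+ns^2\le1$. Let $Y$ be binomial with parameters $N-1$ and $y$. Then*
$$
D_J(y)=\frac{1-y}{y}\,\mathbb P(Y\ge J)
$$
*is non-decreasing on $(0,F_n]$.*

**Proof of Theorem 2.** For $2\le n\le N-1$, let the *chord* $\ell_n$ be the line through $(x_{n-1},\pi_{n-1})$ and $(x_n,\pi_n)$.

Suppose that $\ell$ is steep, $\pi_{n-1}\le\ell(x_{n-1})$ and $\pi_n\ge\ell(x_n)$. Then $\ell_n(0)\le\ell(0)$ and $\ell_n(1)\ge\ell(1)$. So $\ell_n$ is steep, and it is strictly steep if $\ell$ is. It is therefore enough to prove that no chord is steep.

*Step 1: a deformation.* Replace each $r_i$ by $\tau r_i$, with $\tau>0$. This preserves the hypotheses. The set of $\tau$ for which no chord is steep is open. It contains all large $\tau$, because $\pi_i\to1$ for $i\ge1$ as $\tau\to\infty$. At a limit point of this set no chord is strictly steep. Since $(0,\infty)$ is connected, it suffices to derive a contradiction from the following assumption:

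> No chord is strictly steep, but some chord $\ell_n$ is steep.

*Step 2: the graph to the right of $n$.* Under this assumption,
$$
\text{for every steep }\ell,\text{ the sequence }\pi_i-\ell(x_i)\text{ has no positive entry after a negative one.} \tag{4}
$$
Indeed, two such entries would have indices in $\{1,\dots,N-1\}$. They would keep their signs for the strictly steep line $\ell(x)+\varepsilon(x-\frac12)$, with $\varepsilon>0$ small. Some chord between them would then be strictly steep.

Put $g_i=\pi_i-\ell_n(x_i)$, so that $g_0\ge0$ and $g_{n-1}=g_n=0$. If $t\ge1$ is the slope of $\ell_n$, equation (1) becomes
$$
g_i=\mathcal Bg(F_i)+t(F_i-x_i). \tag{5}
$$

Apply (4) to $\ell_n(x)+\varepsilon(x-x_{n-1})$ and let $\varepsilon\downarrow0$. This gives $g_j\le0$ for $j>n$. Next apply (4) to $\ell_n(x)-\gamma(1-x)$ for all $\gamma\ge0$. This shows that $-g_j/(1-x_j)$ is non-decreasing for $n\le j\le N-1$. Hence there are $\lambda_J\ge0$ such that
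$$
-g_j=\sum_{J=n+1}^{N-1}\lambda_J(1-x_j)\mathbf 1_{j\ge J}+\lambda_N\mathbf 1_{j=N}\qquad(j>n). \tag{6}
$$

*Step 3: selection changes direction between $n-1$ and $n$.* If $r_{n-1}>1>r_n$, then (5) gives $\mathcal Bg(F_{n-1})<0<\mathcal Bg(F_n)$. This contradicts (4) and Lemma 2.

Otherwise $r_n\ge1$ or $r_{n-1}\le1$. Interchanging A and B replaces $r_i$ by $1/r_{N-i}$ and $\pi_i$ by $1-\pi_{N-i}$. It preserves the hypotheses and steepness, and it exchanges these two cases. We may thus assume $r_n=1+s$ with $s\ge0$.

*Step 4: the case $s+ns^2>1$.* Since $\pi$ is non-decreasing, Lemma 3 gives $\pi_{n-1}>(1-1/n)\pi_n$. Then $\ell_n(0)=n\pi_{n-1}-(n-1)\pi_n>0$, so $\ell_n$ is not steep.

*Step 5: the case $s+ns^2\le1$.* We replace $g_i/x_i$ by its least non-increasing majorant on $\{1,\dots,n\}$. That is, we put
$$
g_i^*=x_i\max_{i\le k\le n}\frac{g_k}{x_k}\quad(1\le i\le n),\qquad g_i^*=g_i\quad\text{otherwise}.
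$$
Let $z_i=g_i^*/x_i$ for $1\le i\le n$, and $z_i=0$ for $i>n$. As $g_n=0$, the sequence $z$ is non-increasing. By (6), with $Y$ as in Lemma 4,
$$
\frac{\mathcal Bg^*(y)}{y}=g_0\frac{(1-y)^N}{y}+\mathbb E\,z_{Y+1}-\sum_{J=n+1}^{N-1}\lambda_JD_J(y)-\lambda_Ny^{N-1}.
$$
By Lemma 4, this function is non-increasing on $(0,F_n]$. Since $g^*\ge g$, we also have
$$
t+\frac{\mathcal Bg^*(y)}y\ge\frac{\mathcal B\pi(y)-\ell_n(0)}{y}>0 .
$$
The ratio $x_i/F_i=x_i+(1-x_i)/r_i$ is strictly increasing for $i\le n$, because there $r_i\ge1$ and $r_i$ is strictly decreasing. It follows that
$$
v_i=\frac{F_i}{x_i}\left(t+\frac{\mathcal Bg^*(F_i)}{F_i}\right)-t,\qquad1\le i\le n,
$$
is strictly decreasing.

Let $e=g^*-g$. It is non-negative and vanishes outside $\{1,\dots,n\}$. By (5),
$$
x_iv_i=g_i+(Pe)_i\qquad(1\le i\le n). \tag{7}
$$
So $v_i$ is a decreasing majorant of $g_i/x_i$, and therefore $v_i\ge g_i^*/x_i$. By (7) this says that $(Pe)_i\ge e_i$ for $1\le i\le n$. But $(Pe)_i\le(1-P(i,0))\max e$, and $P(i,0)>0$. Hence $e=0$.

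Now (7) gives $v_{n-1}=v_n=0$, although $v$ is strictly decreasing. This is the required contradiction. $\blacksquare$

### 3.3 The classification

**Corollary 1.** *For every $N$ and every game with positive pay-offs, $\pi_i-i/N$ changes sign at most once. If $r_1,r_{N-1}\ne1$ and $\rho_A,\rho_B\ne1/N$, the scenario is one of the eight below. On $\{1,\dots,N-1\}$ the graph has the stated position relative to the neutral line.*

| Scenario | Position of the graph |
|---|---|
| $B\stackrel{\rightarrow\rightarrow}{\Rightarrow\Rightarrow}A$, $\;B\stackrel{\rightarrow\leftarrow}{\Rightarrow\Rightarrow}A$, $\;B\stackrel{\leftarrow\rightarrow}{\Rightarrow\Rightarrow}A$ | strictly above |
| $B\stackrel{\leftarrow\leftarrow}{\Leftarrow\Leftarrow}A$, $\;B\stackrel{\rightarrow\leftarrow}{\Leftarrow\Leftarrow}A$, $\;B\stackrel{\leftarrow\rightarrow}{\Leftarrow\Leftarrow}A$ | strictly below |
| $B\stackrel{\rightarrow\leftarrow}{\Rightarrow\Leftarrow}A$ | above, then below, with at most one point on the line |
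| $B\stackrel{\leftarrow\rightarrow}{\Leftarrow\Rightarrow}A$ | below, then above, with at most one point on the line |

**Proof.** If all $r_i>1$, all $r_i<1$ or all $r_i=1$, use (2). In the other cases Lemma 1 allows us to apply Theorem 1 or Theorem 2. $\blacksquare$

The restrictions on $\rho_A$ and $\rho_B$ go back to [8]. What is new is the description of all intermediate states, which agrees with the one found in [14] for the Moran process.

Theorems 1 and 2 do not require the special form (3). For diploid selection on $N$ genes with positive viabilities,
$$
r_i=\frac{w_{AA}\,i+w_{AB}(N-i)}{w_{AB}\,i+w_{BB}(N-i)},
$$
and Lemma 1 holds with the same proof. So there is at most one crossing for every degree of dominance, including overdominance and underdominance.

In the haploid Levene model [11], $F_i=F(x_i)$, where $F$ is a weighted average of distinct maps $M(x)=rx/(rx+1-x)$. Each of them satisfies $x(1-x)M'=M(1-M)$. With two or more niches, Jensen's inequality gives $0<x(1-x)F'<F(1-F)$. Thus $F_i$ increases, $r_i$ decreases, and Theorem 2 applies.

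Neither hypothesis of Theorem 2 can be dropped.

**Proposition 1.**

*(i) For each $N\ge4$ there are fitnesses with $1<r_1<\dots<r_{N-2}$, $r_{N-1}<1$ and $F_i$ strictly increasing, for which $\pi_i-x_i$ changes sign $N-2$ times.*

*(ii) For large $N$ there are strictly decreasing $r_i$ for which $\pi_i-x_i$ changes sign at least twice.*

**Proof.** (i) We use the inverse construction of [3]. By (1), any strictly increasing $\pi$ with $\pi_0=0$, $\pi_N=1$ is the fixation vector for $F_i=(\mathcal B\pi)^{-1}(\pi_i)$.

Take first $\pi_{N-1}=x_{N-1}-\varepsilon$, and $\pi_i=x_i$ for all other $i$. Then $\mathcal B\pi(y)=y-\varepsilon Ny^{N-1}(1-y)$. As $\varepsilon\to0$,
$$
\log r_i=\varepsilon Nx_i^{N-2}+O(\varepsilon^2)\quad(i\le N-2),\qquad
F_{N-1}-x_{N-1}=\varepsilon\big(x_{N-1}^{N-1}-1\big)+O(\varepsilon^2).
$$
For small $\varepsilon>0$ the $r_i$ therefore satisfy the required strict inequalities. These persist if we add to $\pi_1,\dots,\pi_{N-2}$ sufficiently small numbers with any prescribed signs.

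(ii) Take $r_1>r_2$, both asymptotic to $2N^2/(3\log N)$. Then $F_1^N=N^{-3/2+o(1)}$ and $F_2^N=N^{-3/4+o(1)}$, while a step from $\{1,2\}$ to $\{1,2\}$ is exponentially unlikely. Take $r_3>\dots>r_{N-1}$ so small that $\pi_i<N^{-2}$ for $3\le i\le N-1$. For large $N$ we get $\pi_1<x_1$, $\pi_2>x_2$ and $\pi_3<x_3$. $\blacksquare$

With the fitnesses in (i), the Moran graph has at most one crossing, because its increments first decrease and then increase.

## 4 Graph shapes: inflection points

Let $d_i=\pi_i-\pi_{i-1}$. By the number of inflection points we mean the number of sign changes of $d_{i+1}-d_i$. For the Moran process $d_{i+1}=d_i/r_i$. So a game gives at most one inflection point, and none if one strategy is fitter at all frequencies [14].

**Theorem 3.** *For each large $N$ there is a game with positive pay-offs, depending on $N$, whose Wright–Fisher graph has at least*
$$
(2-o(1))\log_2\log N
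$$
*inflection points. It can be chosen as a coexistence game, with $a<c$, $b>d$ and $r_1>1>r_{N-1}$. It can also be chosen with B dominant, that is, with $a<c$, $b<d$ and all $r_i<1$.*

The proof is in A.2. In these games the expected number of A individuals in the next generation stays bounded until A has fixated. Fixation then happens through a few very large jumps. Read backwards from $N$, these land near a sequence of levels, each roughly the square root of the one before. Between consecutive levels, $\pi_i/i$ first rises very steeply and then falls, so the graph resembles a staircase.

## 5 Large population asymptotics

We now fix the pay-offs and let $N\to\infty$. Put
$$
R(x)=\frac{ax+b(1-x)}{cx+d(1-x)},\qquad F(x)=\frac{xR(x)}{xR(x)+1-x}.
$$
The map $F$ is increasing, and $\log r_i=\log R(x_i)+O(1/N)$ uniformly in $i$. The dominance and coordination cases need only the following bound.

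**Proposition 2.** *Let $0<\xi<1$ and $R<1$ on $[0,\xi]$. There is $\gamma>0$ such that $\pi_i\le e^{-\gamma N}$ for all $i\le N\xi$ and all large $N$.*

**Proof.** There is $\lambda<1$ such that $F_i\le\lambda x_i$ for $i\le N\xi$ and large $N$. By Hoeffding's inequality, a step from such a state ends above $N\xi$ with probability at most $e^{-2N(1-\lambda)^2\xi^2}$. By Markov's inequality, the probability of staying in $[1,N\xi]$ for $N$ steps is at most $N\lambda^N$. So the process is absorbed at 0 within $N$ steps, except with exponentially small probability. $\blacksquare$

Consider now the coexistence case $R(0)>1>R(1)$, and let $x^*$ solve $R(x^*)=1$. The *cost* of a step from $x\in(0,1)$ to $y\in[0,1]$ is
$$
I(x,y)=y\log\frac{y}{F(x)}+(1-y)\log\frac{1-y}{1-F(x)} .
$$
Let $V_A$ be the infimum of $\sum_kI(y_k,y_{k+1})$ over finite sequences from $x^*$ to $1$ with all intermediate points in $(0,1)$. Define $V_B$ in the same way, with endpoint $0$.

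**Theorem 4.** *Suppose $R(0)>1>R(1)$. Then $0<V_A,V_B<\infty$ and*
$$
\lim_{N\to\infty}\frac1N\log\frac{\pi_{[Nx^*]}}{1-\pi_{[Nx^*]}}=V_B-V_A .
$$
*For each $x\in(0,1)$ we have $\pi_{[Nx]}-\pi_{[Nx^*]}\to0$. The pay-off matrices with $V_A=V_B$ form a set of Lebesgue measure zero.*

The proof, in A.3, adapts the method of Freidlin and Wentzell [7] to the absorbing ends. See Kifer [10] for the general theory in discrete time.

**Corollary 2.** *For almost every positive pay-off matrix, the scenarios $B\stackrel{\leftarrow\rightarrow}{\Rightarrow\Rightarrow}A$, $B\stackrel{\leftarrow\rightarrow}{\Leftarrow\Leftarrow}A$ and $B\stackrel{\rightarrow\leftarrow}{\Rightarrow\Leftarrow}A$ do not occur when $N$ is large enough.*

**Proof.** We may assume $R(0),R(1)\ne1$, so that these two numbers determine the upper arrows for large $N$. If $R(0)<1<R(1)$, Proposition 2 and its mirror image give $\rho_A,\rho_B<1/N$. If $R(0)>1>R(1)$ and $V_A<V_B$, then $\rho_B\le1-\pi_{[Nx^*]}<1/N$ for large $N$. The case $V_B<V_A$ is symmetric. $\blacksquare$

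The five remaining scenarios are those of the Moran process. For that process, Theorem 5 of [14] says the following about a coexistence game started at a fixed rational frequency in $(0,1)$. The fixation probability of A tends to 1 if $\int_0^1\log R>0$, and to 0 if $\int_0^1\log R<0$. This criterion does not carry over.

**Theorem 5.** *Let $a=1$, $b=2700$ and $c=d=1000$, and start from a fixed rational frequency in $(0,1)$. As $N\to\infty$, the fixation probability of A tends to $0$ for the Moran process and to $1$ for the Wright–Fisher process.*

**Proof.** Here $R(x)=2.7(1-x)+0.001x$ and $x^*=1700/2699$. We have
$$
\int_0^1\log R=\frac{2.7\log2.7-0.001\log0.001}{2.699}-1<-0.003,
$$
which settles the Moran case.

For the Wright–Fisher process, a single step gives $V_A\le-\log x^*<0.463$. To bound $V_B$ from below, let
$$
\phi(x)=(\log2)\min\{2x,\;x+\tfrac14,\;\tfrac7{10}\}.
$$
We claim that $\phi(x)\le I(x,y)+\phi(y)$ for all $x,y$. It is enough to prove this with $\phi(y)$ replaced by each of its three affine pieces, and the constant piece is trivial.

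Since $F(x)\ge2.7x/(1+2.7x)$, for $p>0$ we have
$$
\min_y\,\{I(x,y)+py\}=-\log\big(1-F(x)+F(x)e^{-p}\big)\ge\log\frac{1+2.7x}{1+2.7e^{-p}x}.
$$
The right side is concave and increasing in $x$. So we need only check
$$
\frac{1+2.7x}{1+0.675x}\ge e^{\phi(x)}\qquad\text{and}\qquad2^{1/4}\,\frac{1+2.7x}{1+1.35x}\ge e^{\phi(x)}
$$
at $x=0$ and at the two corners of $\phi$. At $x=0$ this is clear. At $x=0.25$ both left sides exceed $1.43>2^{1/2}$. At $x=0.45$ both exceed $1.63>2^{0.7}$.

Summing the claim along a sequence from $x^*$ to $0$ gives $V_B\ge\phi(x^*)=0.7\log2>0.485$. Hence $V_A<V_B$, and Theorem 4 applies. $\blacksquare$

## 6 Conclusions and outlook

In a $2\times2$ game, the initial states from which a strategy does better than under neutral evolution form an interval, possibly empty, attached to one end of the state space. This is true for both processes and for every $N$. The curvature of the graph and the winner of a coexistence game, on the other hand, depend on how the generations are organized.

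Several questions are not settled here. The games in Theorem 3 have decreasing relative fitness and vary with $N$. We do not know whether a $2\times2$ game with increasing relative fitness can have more than one inflection point, or whether a fixed game can have more than one for arbitrarily large $N$. We have no upper bound matching the order $\log\log N$, and we have not treated the tie $V_A=V_B$. It would also be interesting to extend Theorems 1 and 2 to other totally positive sampling kernels [9], or to three strategies, where Ferreira and Neves [5] obtained bounds for the Moran process.

## A Proofs

### A.1 Proofs of the two auxiliary estimates

**Proof of Lemma 3.** Following Moran [13], we use an exponential supermartingale. Let $Q=1+2s$ and
$$
f(x)=\log(1+sx)-\log(1-sx/Q).
$$
On $[0,1]$ we have $f''(x)=-s^2(1+sx)^{-2}+s^2(Q-sx)^{-2}\le0$. Also $f(0)=0$ and $f(1)=\log Q$. Hence $f(x)\ge x\log Q$. For $1\le i<n$, the bound $r_i\ge1+s$ now gives
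$$
\mathbb E_i\,Q^{-X_1}=(1-F_i+F_i/Q)^N\le e^{-Nf(x_i)}\le Q^{-i}.
$$
By optional stopping, the probability in the lemma is at most $Q^{-(n-1)}$.

By the binomial theorem,
$$
Q^{n-1}\ge1+(n-1)\big(2s+2(n-2)s^2\big).
$$
The last factor clearly exceeds 1 if $s>\frac12$. If $s\le\frac12$, it equals $2(s+ns^2)-4s^2$, which again exceeds 1. So $Q^{n-1}>n$. $\blacksquare$

**Proof of Lemma 4.** Differentiation gives
$$
y(1-y)\,(\log D_J)'(y)=\mathbb E[Y\mid Y\ge J]-\mathbb EY-1 .
$$
The right side increases with $J$, so we may take $J=n+1$. Let $Z$ have the law of $Y-n-1$ conditioned on $Y\ge n+1$. Put
$$
m=\mathbb EZ,\qquad\Delta=(N-1)y-n,\qquad K=N-n.
$$
We must show $m\ge\Delta$. Suppose instead that $m<\Delta$. In particular, $\Delta>0$.

The probabilities $p_j=\mathbb P(Y=j)$ satisfy $(1-y)(j+1)p_{j+1}=y(N-1-j)p_j$. Multiplying by $j-n$ and summing over $j\ge n+1$, we get
$$
(1-y)\,\mathbb E[(Z+n+1)Z]=y\,\mathbb E[(K-2-Z)(Z+1)].
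$$
After rearranging, this is
$$
\mathbb EZ^2+(1-\Delta+y)\,m=y(K-2). \tag{8}
$$

The law of $Z$ is log-concave, so $\mathbb E[Z-k\mid Z\ge k]\le m$. Therefore
$$
\mathbb E\binom Z2=\sum_{k\ge1}\mathbb E(Z-k)^+\le m\sum_{k\ge1}\mathbb P(Z\ge k)=m^2 .
$$
Inserting $\mathbb EZ^2\le2m^2+m$ in (8), and using $0\le m<\Delta$,
$$
y(K-2)\le m(2m+2-\Delta+y)<\Delta(\Delta+2+y).
$$
Equivalently, $yK<(\Delta+2)(\Delta+y)$.

Define $\rho$ by $y/(1-y)=\rho n/K$. Since $y\le F_n$, we have $\rho\le1+s$. Moreover
$$
\Delta+y=Ny-n=yK(1-1/\rho).
$$
So $\rho>1$, and the previous inequality becomes $(\Delta+1)(\rho-1)>1$. Finally $Ny\le\rho n$, whence $\Delta\le ns$. We obtain $(1+ns)s>1$, contrary to the hypothesis. $\blacksquare$

### A.2 Proof of Theorem 3

Fix $\delta=1/100$ and $\mu>0$, and take
$$
a=0,\qquad b=\frac\mu N,\qquad d=\frac{\delta}{N-1},\qquad c=1+d .
$$
Then $r_i=\mu(N-i)/(N(i+\delta))$. For large $N$, the choice $\mu=2$ gives a coexistence game, and $\mu=\delta/2$ makes B dominant. We will establish finitely many strict inequalities between the $\pi_i$. By continuity they persist when $a$ is replaced by a small positive number. Below, $N$ is always large.

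Write $s_i=i/(i+\delta)$. For $1\le i\le N-1$,
$$
P(i,k)=(1-F_i)^N\binom Nk\Big(\frac{\mu s_i}N\Big)^k .
$$
The first factor decreases with $i$ and lies in $[e^{-\mu},1]$. Hence, for $1\le i<j\le N-1$ and for $2i\le N-1$ respectively,
$$
\frac{P(j,k)}{P(i,k)}\le e^{\delta k(1/i-1/j)},\qquad\frac{P(2i,k)}{P(i,k)}\ge e^{-\mu+\delta k/(3i)}. \tag{9}
$$

Call $k$ a *successor* of $i\in\{1,\dots,N-1\}$ if
$$
P(i,k)\,\pi_k\ge N^{-2}\pi_i .
$$
The states that are not successors contribute at most a fraction $2/N$ of the sum $\pi_i=\sum_kP(i,k)\pi_k$. Every $i$ has a successor larger than $i$, because monotonicity of $\pi$ gives
$$
\sum_{k>i}P(i,k)\pi_k\ge P(i,0)\,\pi_i\ge e^{-\mu}\pi_i .
$$
Call an index *large* if it is at least $\log N$. For large $i$ we have $\log N=o(i\log i)$, uniformly. Let $G(t)=t^2\log t$.

*Step 1. If $k$ is a successor of a large $i$, then $\delta k\le10\,G(i)$.*

This is trivial if $2i\ge N$. Otherwise we compare the direct step with a passage through $2i$. We have
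$$
P(i,2i)\ge e^{-\mu}\Big(\frac{\mu s_i}{2i}\Big)^{2i}\ge e^{-3i\log i}.
$$
By (9),
$$
\pi_i\ge P(i,2i)P(2i,k)\pi_k\ge e^{-3i\log i-\mu+\delta k/(3i)}N^{-2}\pi_i .
$$
So $\delta k\le(9+o(1))G(i)$.

*Step 2. If $j<N$ is a large successor of some $i$, and $k$ is a successor of $j$, then $\delta k\ge G(j)/4$.*

Let $j'=\lceil j/2\rceil$. Then
$$
P(i,j)/P(i,j')\le(\mu/j')^{j-j'}\le e^{-(j\log j)/3}.
$$
By (9), $P(j,k)/P(j',k)\le e^{\delta k/j}$. Since $P(i,j')P(j',k)\pi_k\le\pi_i$, we get
$$
N^{-4}\pi_i\le P(i,j)P(j,k)\pi_k\le e^{-(j\log j)/3+\delta k/j}\,\pi_i ,
$$
and the claim follows.

*Step 3: location of the successors.* Define a decreasing sequence of numbers larger than 1 by
$$
\kappa_0=N,\qquad G(\kappa_{l+1})=\delta\kappa_l .
$$
Let $j$ be a large successor of any state. Take a successor of $j$, then a successor of that state, and so on. By Step 2 these states increase until they reach $N$. Label the resulting sequence backwards, as $j=j_q<\dots<j_0=N$. By Steps 1 and 2,
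$$
\tfrac1{10}\,\delta j_l\le G(j_{l+1})\le4\,\delta j_l .
$$
If $j_l/\kappa_l\in[\frac1{10},4]$, then $G(j_{l+1})/G(\kappa_{l+1})\in[\frac1{100},16]$. Since $G(\lambda t)\ge\lambda^2G(t)$ for $\lambda,t\ge1$, this gives $j_{l+1}/\kappa_{l+1}\in[\frac1{10},4]$. By induction, every large successor lies in one of the intervals $[\kappa_q/10,\,4\kappa_q]$.

*Step 4: descents.* Let $p$ be the last index with $\kappa_p\ge(\log N)^2$. For $l\le p$ we have $\log\kappa_{l+1}=(\frac12-o(1))\log\kappa_l$, uniformly. Therefore
$$
p=(1-o(1))\log_2\log N .
$$
For $1\le l\le p$, let $i_l=\lfloor\kappa_l/30\rfloor$. By Step 1, every successor $k$ of $2i_l$ satisfies $k\le\frac{10}{225}\kappa_{l-1}<\kappa_{l-1}/10$. By Step 3 it follows that $k\le4\kappa_l$.

For these $k$, (9) gives $P(i_l,k)\ge e^{-61\delta}P(2i_l,k)$. Multiplying by $\pi_k$ and summing,
$$
\pi_{i_l}\ge e^{-0.61}(1-2/N)\,\pi_{2i_l}>\tfrac12\pi_{2i_l}.
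$$
So $\pi_i/i$ is smaller at $2i_l$ than at $i_l$.

*Step 5: ascents.* Let $2\le l\le p$, and let $k>2i_l$ be a successor of $2i_l$. Then $P(2i_l,k)\le\mu^k/k!\le N^{-3}$, so $\pi_k\ge N\pi_{2i_l}$. Since $k\le4\kappa_l<i_{l-1}$, also $\pi_{i_{l-1}}\ge N\pi_{2i_l}$. So $\pi_i/i$ is larger at $i_{l-1}$ than at $2i_l$.

Along $i_p<2i_p<i_{p-1}<\dots<2i_1$, the ratio $\pi_i/i$ thus falls and rises alternately. Its increments change sign at least $2p-2$ times. The increment from $i$ to $i+1$ has the sign of
$$
i\,d_{i+1}-\pi_i=\sum_{k=1}^ik\,(d_{k+1}-d_k).
$$
Partial sums have no more sign changes than their terms. Hence there are at least $2p-2$ inflection points. $\blacksquare$

### A.3 Proof of Theorem 4

The usual entropy bounds for binomial probabilities, together with $\log r_i=\log R(x_i)+O(1/N)$, give a constant $C$ such that
$$
\frac{e^{-NI(x_i,x_k)}}{C(N+1)}\le P(i,k)\le Ce^{-NI(x_i,x_k)}\qquad(1\le i\le N-1). \tag{10}
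$$
For fixed $y$, the cost $I(x,y)$ decreases in $x$ as long as $F(x)\le y$.

Clearly $V_A\le I(x^*,1)<\infty$. Any sequence from $x^*$ to 1 crosses a given level $\xi\in(x^*,1)$, and the crossing step costs at least $I(\xi,\xi)>0$. So $V_A>0$. The same argument applies to $V_B$.

*Step 1: regeneration.* Let $i^*=[Nx^*]$, and let $T$ be the first time $n\ge1$ with $X_n\in\{0,i^*,N\}$. Put $J_A=\mathbb P_{i^*}(X_T=N)$ and $J_B=\mathbb P_{i^*}(X_T=0)$. By the Markov property,
$$
\frac{\pi_{i^*}}{1-\pi_{i^*}}=\frac{J_A}{J_B}.
$$

We claim that $\max_i\mathbb E_iT\le e^{o(N)}$. Fix a small $\eta>0$. From a frequency within $\eta$ of $0$, $x^*$ or $1$, one step reaches $0$, $i^*$ or $N$, respectively, with probability at least $e^{-C'\eta N}$ for large $N$. Here $C'$ does not depend on $\eta$.

The iterates of $F$ converge to $x^*$ uniformly on $[\eta,1-\eta]$. By the law of large numbers, a process started in that interval comes within $\eta$ of $x^*$ in a bounded number of steps, with probability at least $1/2$. Since $\eta$ is arbitrary, the claim follows.

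*Step 2: lower bound.* Take a finite sequence from $x^*$ to 1 whose cost is close to $V_A$. Discard the part before its last visit to $x^*$, and round the remaining points to the grid. By (10), $\liminf N^{-1}\log J_A\ge-V_A$.

*Step 3: upper bound.* Fix a small $\varepsilon>0$. Call $y_0,\dots,y_n$ an *ascent* if $0<y_0\le x^*+\varepsilon$, $y_n\ge1-\varepsilon$, and all other points lie in $E=(x^*+\varepsilon,1-\varepsilon)$.

Replacing $y_0$ by $x^*+\varepsilon$ does not increase the cost of an ascent. We can then extend it to a sequence from $x^*$ to 1. So every ascent costs at least $V_A-\omega(\varepsilon)$, where
$$
\omega(\varepsilon)=I(x^*,x^*+\varepsilon)-\log F(1-\varepsilon)
$$
tends to 0 with $\varepsilon$.

On $E$ we have $x-F(x)\ge\gamma$ for some $\gamma>0$. By Pinsker's inequality,
$$
I(x,y)\ge2(y-F(x))^2\ge2\gamma(y-x)+\gamma^2\qquad(x\in E).
$$
Thus there is $n_0$, independent of $N$, such that staying in $E$ for $n_0$ steps costs at least $V_A$. There are only polynomially many grid paths with at most $n_0+1$ steps. By (10), the probability that an ascent starts at a given time, given the past, is at most $e^{-N(V_A-\omega(\varepsilon))+o(N)}$.

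If $x_i\le x^*+\varepsilon$ and $X_T=N$, an ascent starts before time $T$. Summing over its starting time and using Step 1,
$$
\mathbb P_i(X_T=N)\le e^{-N(V_A-\omega(\varepsilon))+o(N)}. \tag{11}
$$
Hence $N^{-1}\log J_A\to-V_A$, and by symmetry $N^{-1}\log J_B\to-V_B$. This proves the first limit in the theorem.

A process started at $[Nx]$ comes within $\varepsilon$ of $x^*$ with probability tending to 1. By (11) and its mirror image, it then hits $i^*$ before absorption with probability tending to 1. So $\pi_{[Nx]}-\pi_{i^*}\to0$.

*Step 4: ties.* Multiply $a$ and $b$ by $\tau>1$, staying in the coexistence case, and mark the new quantities with a tilde. Given a sequence $(y_k)$ from $x^*$ to 1, define
$$
\tilde y_0=\tilde x^*,\qquad\tilde y_{k+1}=\max\{y_{k+1},\tilde F(\tilde y_k)\}.
$$
Then $\tilde y_k\ge y_k$, and no new step costs more than the corresponding old one.

Fix $\xi\in(\tilde x^*,1)$, and take the first $k$ with $y_{k+1}\ge\xi$. By induction $\tilde y_k<\xi$, so $\tilde F(\tilde y_k)<\tilde F(\xi)<\xi$. The derivative of $I(x,y)$ with respect to the log-odds of $F(x)$ is $F(x)-y$. In this step the log-odds have increased by at least $\log\tau$. Therefore
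$$
\tilde V_A\le V_A-(\xi-\tilde F(\xi))\log\tau<V_A .
$$
By symmetry $\tilde V_B>V_B$. So $V_A=V_B$ for at most one matrix in each family $(\tau a,\tau b,c,d)$. Both functions are measurable, being infima of continuous functions of the pay-offs, and Fubini's theorem completes the proof. $\blacksquare$
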